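# Occam's razor in infinitely wide deep stable neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stable process that arises as the infinite-width limit of a deep neural network (NN) with $\alpha$-stable weights, and we ask which classifiers it makes likely. For the sign activation and Boolean inputs, they are those computed by small threshold formulas of the same depth. For every $\alpha<2$, labels determined by a few of the $I$ input coordinates have marginal likelihood $I^{-L}$ up to logarithmic factors, where $L$ is the size of the smallest formula that fits them, and the posterior extrapolates by smallest formulas. For arbitrary targets and input distributions, negative log prior mass and formula size are polynomially related. As $\alpha\to0$, a function whose smallest formula has $s$ leaves has probability asymptotic to a constant times $\alpha^{s-1}$. These results identify the functions that the stable process learns from polynomially many examples. They also show that, for every $\alpha<2$, computing its predictions is at least as hard as a standard lattice problem.

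## 1 Introduction

A deep NN with Gaussian weights becomes a Gaussian process at infinite width, and the preferences of this prior can be read from its kernel (Neal, 1996; Matthews et al., 2018). With $\alpha$-stable weights the limit is a stable process, specified by a recursion on spectral measures (Favaro et al., 2020). Later work on such limits has dealt with: i) convergence rates and wider classes of weights and activations (Favaro et al., 2023; Jung et al., 2023; Bordino et al., 2023); ii) regularity of the paths (Soto, 2024); iii) posterior computation for one hidden layer (Loría and Bhadra, 2024). The motivation, due to Neal, is that some hidden units keep a non-vanishing weight and can act as features. For $\alpha<2$, however, there is no covariance kernel, and we know of no description of the functions that the process prefers.

An example makes the question concrete. Let $x\in\{-1,1\}^I$ with $I$ large, let $r\ge3$ be odd, and suppose that every training example satisfies
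$$
\text{label}=x_1x_2=\operatorname{sign}(x_3+\dots+x_{r+2}).\tag{1}
$$
The data have a linear explanation and a nonlinear one. Which does the posterior follow where they disagree? We show that, for every $\alpha<2$ and any number of hidden layers, it follows the linear rule if $r=3$ and the product if $r\ge5$. The reason is that a formula for $x_1x_2$ needs four occurrences of variables, and each occurrence costs a factor $1/I$ of prior mass.

We work with the sign activation, which is the basic example of Neal (1996), and with Boolean inputs. We relate prior mass to formula size in three regimes: i) for fixed $\alpha<2$ and $I\to\infty$, with the exact exponent; ii) for fixed $\alpha<2$, any target and any input distribution, up to a polynomial; iii) for $\alpha\to0$ and any target, with an asymptotic equivalent.

The lower bounds on prior mass come from planting a formula in the largest weights. The upper bounds must exclude every cheaper way of using infinitely many units. It is not enough to compress a typical draw from the prior, because fitting the data is a rare event. The main step is therefore a pruning result whose failure probability is smaller than the marginal likelihood.

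Section 2 collects facts on stable distributions and Section 3 defines the networks and the formulas. Section 4 contains the three theorems. Section 5 compares them with earlier work, Section 6 applies them to Bayesian inference, and Section 7 lists open problems. The technical lemmas are proved in the Supplementary Material (SM A, B, C).

## 2 Stable distributions

Throughout, $0<\alpha<2$. The distribution $\mathrm{St}(\alpha,\sigma)$ has characteristic function $e^{-\sigma^\alpha|t|^\alpha}$, and its density is continuous, bounded and positive. Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process, and set $w_j=T_j^{-1/\alpha}$. We use three standard facts.

**F1) LePage series.** Let $H_1,H_2,\dots$ be iid bounded symmetric random vectors, independent of $(T_j)$. Then $\sum_jw_jH_j$ converges almost surely and has characteristic function $\exp\{-c_\alpha\mathbb E|\langle t,H_1\rangle|^\alpha\}$, with $c_\alpha>0$ (Samorodnitsky and Taqqu, 1994, Theorem 1.4.2).

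**F2) Largest weights.** The ratios $(w_j/w_{m+1})_{j\le m}$ are independent of $(T_j)_{j>m}$. They are distributed as the decreasing rearrangement of $m$ iid Pareto variables, with $\Pr[W>v]=v^{-\alpha}$ for $v\ge1$. Moreover, for $p>\alpha$,
$$
\mathbb E\sum_{j>m}(w_j/w_{m+1})^p=1+\frac{(m+1)\alpha}{p-\alpha}.
$$
Both statements follow by conditioning on $T_{m+1}$.

**F3) Hoeffding bounds.** Let $\xi=\sum_ja_j\xi_j$, where the $\xi_j$ are independent, symmetric and bounded by $1$, and $\sum_ja_j^2\le v$. Then $\Pr[|\xi|>\eta]\le2e^{-\eta^2/(2v)}$. The expected maximum modulus of $k$ such sums is at most $\sqrt{2v\log(2k)}$.

## 3 Deep stable networks and threshold formulas

Let $\mathbb B^I=\{-1,1\}^I$. We take the NN of Favaro et al. (2020) with $D\ge2$ layers, $\sigma_w=\sigma_b=1$ and $\phi=\operatorname{sign}$. An input $x\in\mathbb B^I$ is fed as $I^{-1/\alpha}x$, the analogue of the usual fan-in scaling. We view functions on $\mathbb B^I$ as vectors and write $\langle t,g\rangle=\sum_xt(x)g(x)$.

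Let $F^{(0)}$ be uniform on the $2I$ literals $\pm x_1,\dots,\pm x_I$. The recursion for the infinite-width limit then reads
$$
\mathbb E\,e^{\mathrm i\langle t,f^{(l)}\rangle}=\exp\left\{-|\langle t,1\rangle|^\alpha-\mathbb E|\langle t,F^{(l-1)}\rangle|^\alpha\right\},\qquad F^{(l)}=\operatorname{sign}f^{(l)},\tag{2}
$$
for $l\ge1$. Our object is the random classifier $F=F^{(D)}$. Only (2) is used, and not the convergence of finite NNs to it.

We realize $F$ on a random tree. A node of level $0$ is a uniformly chosen literal. A node of level $l\ge1$ is a gate with its own weights $(w_j)$ and children $H_1,H_2,\dots$. Independently, each child is a constant $\pm1$ of random sign with probability $1/2$, and a node of level $l-1$ otherwise. The gate outputs $\operatorname{sign}\sum_jw_jH_j$. By F1, the sum is distributed as a fixed positive multiple of $f^{(l)}$, so the output is distributed as $F^{(l)}$.

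A *formula* of depth $0$ is a leaf, that is, a constant $\pm1$ or a literal. The latter is called a variable leaf. A formula of depth at most $l$ is a leaf or a gate
$$
\operatorname{sign}(a_1g_1+\dots+a_mg_m),
$$
where the $g_j$ have depth at most $l-1$, the $a_j$ are real, and the sum does not vanish on the cube. Thus a formula is a finite tree-shaped NN. Unless stated otherwise, formulas have depth at most $D$. Since $D\ge2$, every Boolean function has one. Negating all leaves negates a formula, so the $a_j$ can be taken positive.

If the coefficients are integers, the *weight* of a formula is the largest value of $\sum_j|a_j|$ over its gates, or $1$ if it has no gates. A formula with $s$ leaves can be given weight at most $s\cdot s!$, by a classical argument (Muroga et al., 1961). At each gate, perturb $a$ so that $\psi(z)=\operatorname{sign}(a\cdot z)$ is nonzero on $\mathbb B^m$. Take a vertex of the polyhedron $\{a':\psi(z)\,a'\cdot z\ge1\text{ for all }z\}$. By Cramer's rule, a positive multiple of it has integer entries of modulus at most $m!$.

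## 4 Prior mass and formula size

Constants denoted by $C$ may change from line to line and depend only on $\alpha$ and $D$. In Section 4.1 they may also depend on the quantities fixed there, but never on $I$ or $k$.

### 4.1 Large dimension asymptotics

Fix a nonempty set of patterns $U\subseteq\mathbb B^d$ and labels $y:U\to\{-1,1\}$. Let $L$ be the least number of variable leaves of a formula on $\mathbb B^d$ that agrees with $y$ on $U$. A function computed by such a formula is a *smallest extension* of $y$.

Write inputs as $x=(u,z)\in\mathbb B^d\times\mathbb B^{I-d}$. The training set consists of $k$ iid uniform points of $U\times\mathbb B^{I-d}$, labelled by $y(u)$. The marginal likelihood $Z$ is the prior probability that $F$ fits this set, and the posterior is the prior conditioned on fitting it. The prior does not know which coordinates are relevant.

**Theorem 1.** *Fix $\alpha\in(0,2)$, $D\ge2$, $y$ and $c>0$. There is a constant $C$ such that, for $I$ large and $C\log I\le k\le I^c$:*

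*i) with probability at least $1-1/\log I$ over the training set,*
$$
I^{-L}(\log I)^{-C}\le Z\le I^{-L}(\log I)^{C};
$$

*ii) if $F$ is drawn from the posterior and $z$ is an independent uniform point of $\mathbb B^{I-d}$, then, averaging also over the training set,*
$$
\Pr[F(\cdot,z)\text{ is a smallest extension of }y]\ge1-C\left(\frac{\log I}{k}+\frac1{\log I}\right).
$$

*Proof.* We use two lemmas, proved in SM A and SM B.

- **L1)** Let $g$ be a formula with integer coefficients, weight at most $A$, and $s$ leaves, of which $\ell$ are variable. For every $\alpha\in(0,2)$ and every set $\mathcal X$ of at most $k$ inputs,
$$
\Pr[F=g\text{ on }\mathcal X]\ge\alpha^{s-1}I^{-\ell}Q^{-C_0Ds},\qquad Q=\frac{4A\log(4k)}{2-\alpha},
$$
where $C_0$ is an absolute constant.

- **L2)** Let $\nu$ be uniform on $\mathbb B^I$ and fix $a>0$. For $I$ large there are deterministic integers $m_1,\dots,m_D\le(\log I)^C$ with the following property. The formula $G$ obtained from the tree by keeping the first $m_l$ children of each gate of level $l$ satisfies
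$$
\Pr[\nu(F\ne G)>1/\log I]\le I^{-a}.
$$

L1, applied to a fixed smallest formula, gives $Z\ge I^{-L}(\log I)^{-C}$ for every training set.

Take $G$ from L2 with $a=L+1$, and let $M$ count its leaves that are literals of $x_1,\dots,x_d$. The level-1 gates of $G$ have at most $m_1\cdots m_D$ children in all. Each is such a literal with probability $d/(2I)$, independently. Hence
$$
\Pr[M\ge j]\le\left((\log I)^C/I\right)^j.\tag{3}
$$

Let $\operatorname{err}(F)$ be the fraction of $U\times\mathbb B^{I-d}$ on which $F(u,z)\ne y(u)$. Set $\eta=(L+1)(\log I)/k$ and
$$
\Omega=\{\nu(F\ne G)\le1/\log I\}\cap\{\operatorname{err}(F)\le\eta\}.
$$
A function with error above $\eta$ fits the training set with probability at most $(1-\eta)^k\le I^{-L-1}$. Therefore, jointly over the prior and the training set,
$$
\Pr[\Omega^c,\ F\text{ fits}]\le2I^{-L-1}.\tag{4}
$$

On $\Omega$, all but a fraction $\theta=2^d(\eta+1/\log I)$ of the points $z$ have two properties: $F(\cdot,z)$ extends $y$, and $F(\cdot,z)=G(\cdot,z)$. Fixing $z$ turns the other variable leaves of $G$ into constants, so $G(\cdot,z)$ is a formula with $M$ variable leaves.

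Our assumptions give $\theta<1$, so $M\ge L$ on $\Omega$. By (3) and (4), $\mathbb EZ\le I^{-L}(\log I)^C$, and Markov's inequality proves i).

Next apply (3) with $j=L+1$, add (4), and divide by the lower bound on $Z$. The expected posterior probability of $\Omega^c\cup\{M>L\}$ is at most $(\log I)^C/I$. Outside this event, $F(\cdot,z)$ is a smallest extension for all but a fraction $\theta$ of the $z$. This proves ii). ∎

We can now settle example (1), where $d=r+2$ and $U$ is the set on which the two rules agree. A formula is monotone, increasing or decreasing, in any variable that occurs at most once. So $u_1u_2$ needs four variable leaves, and four suffice:
$$
u_1u_2=\operatorname{sign}\big(2\operatorname{sign}(u_1+u_2-1)-u_1-u_2+1\big).\tag{5}
$$
Suppose a formula fits $y$ and omits one of $u_3,\dots,u_{r+2}$. Fix the other $r-1$ so that they sum to zero. Every value of $(u_1,u_2)$ can still be completed to a point of $U$, so the restricted formula computes $u_1u_2$. Hence $L=\min(r,4)$. The unique smallest extension is the majority for $r=3$ and the product for $r\ge5$.

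### 4.2 Arbitrary targets and input distributions

Let $\nu$ be any distribution on $\mathbb B^I$ and $h$ any Boolean function. Define
$$
K_\varepsilon(h)=-\log\Pr[\nu(F\ne h)\le\varepsilon].
$$
Let $S_\varepsilon(h)$ be the least number of leaves, constants included, of a formula $g$ with $\nu(g\ne h)\le\varepsilon$.

**Theorem 2.** *Fix $\alpha\in(0,2)$ and $D\ge2$. For all $I$, $\nu$, $h$ and $0<\varepsilon\le1/2$,*
$$
K_\varepsilon(h)\le C\,S_\varepsilon(h)^2\log\big(2I\,S_\varepsilon(h)\big),\qquad
S_{2\varepsilon}(h)\le\left(\frac{(K_\varepsilon(h)+2)\,I}{\varepsilon}\right)^{C}.
$$

*Proof.* Apply L1 with $\mathcal X=\mathbb B^I$ and $A=s\cdot s!$. Every formula $g$ with $s$ leaves then satisfies
$$
-\log\Pr[F=g]\le Cs^2\log(2Is),\tag{6}
$$
which gives the first inequality. For the second we use a distribution-free version of L2, proved in SM B.

- **L2.1)** For every $\nu$, every integer $q\ge2$ and $0<\varepsilon\le1/2$,
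$$
\Pr\big[S_\varepsilon(F)>(qI/\varepsilon)^C\big]\le e^{-q}.
$$

Take $q=\lfloor K_\varepsilon(h)\rfloor+2$. The event $\{\nu(F\ne h)\le\varepsilon\}$ has probability larger than $e^{-q}$, so it contains a realization with $S_\varepsilon(F)\le(qI/\varepsilon)^C$. The formula that approximates this realization is within $2\varepsilon$ of $h$. ∎

### 4.3 Small $\alpha$ asymptotics

At the end of the stable family opposite to the Gaussian, the relation becomes exact for every function in every dimension. Let $S(h)$ be the least number of leaves, constants included, of a formula equal to $h$ on $\mathbb B^I$.

**Theorem 3.** *Let $D\ge2$. For all $I$, all $\alpha\in(0,2)$ and all integers $s\ge1$,*
$$
\Pr[S(F)\ge s]\le e\,(22Ds\alpha)^{s-1}.\tag{7}
$$
*For every $I$ and every Boolean function $h$ on $\mathbb B^I$ there is $c_D(h)\in(0,\infty)$ such that, as $\alpha\to0$,*
$$
\Pr[F=h]\sim c_D(h)\,\alpha^{S(h)-1}.\tag{8}
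$$
*Consequently, given any labels on any set of inputs, the posterior converges as $\alpha\to0$. The support of the limit is exactly the set of interpolating functions that minimize $S$.*

*Proof.* Inequality (7) is trivial unless $22Ds\alpha<1$, so we may assume $\alpha<1$. Then $\sum_jw_j<\infty$. At each gate of the tree define
$$
R=\inf\Big\{m\ge1:\ \min_{z\in\mathbb B^m}\Big|\sum_{j\le m}z_jw_j\Big|>\sum_{j>m}w_j\Big\}.
$$
Keeping only the first $R$ children of every gate does not change $F$. Let $S^*\ge S(F)$ be the number of leaves of this reduced tree, possibly infinite. The following is proved in SM C.

- **L3)** One has $\Pr[S^*\ge s]\le e(22Ds\alpha)^{s-1}$. Moreover, for every $m\ge1$ and $\psi:\mathbb B^m\to\{-1,1\}$, the quantity
$$
\alpha^{1-m}\Pr\Big[R=m,\ \operatorname{sign}\sum_{j\le m}w_jz_j=\psi(z)\text{ for all }z\Big]
$$
has a finite limit as $\alpha\to0$.

The first part gives (7). For (8), set $s=S(h)$, so that $F=h$ forces $S^*\ge s$. Describe a reduced tree by its shape, the labels of its leaves and the function $\psi$ at each gate. There are finitely many descriptions with $s$ leaves, and each has $\sum_{\text{gates}}(R-1)=s-1$.

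The weights of different gates are independent, and the law of the node types and leaf labels does not involve $\alpha$. By L3, the probability of each description, divided by $\alpha^{s-1}$, has a finite limit. Since $\Pr[S^*>s]=O(\alpha^s)$, the ratio $\Pr[F=h]/\alpha^{s-1}$ has a finite limit too. It is positive by L1. The last assertion follows because there are finitely many Boolean functions on $\mathbb B^I$. ∎

For instance, $x_1x_2$ has probability of order $\alpha^5$. Formula (5) has six leaves. Conversely, replacing the constants $\pm1$ by a new variable $\pm x_0$ turns any formula for $x_1x_2$ into one for $x_0x_1x_2$, where each of the three variables must occur at least twice.

## 5 Related work

That random NNs favour simple functions was argued by Valle-Pérez et al. (2019), from experiments and an analogy with the coding theorem of algorithmic information theory. Rigorous results concern statistics such as sensitivity (De Palma et al., 2019) or class balance (Mingard et al., 2019). Mingard et al. (2025) relate finite two-layer NNs with discrete weights to disjunctive normal forms. We know of no earlier two-sided relation between circuit size and the prior mass of an infinitely wide NN.

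The setting of Theorem 1, with few relevant coordinates and some patterns withheld, is that of Abbe et al. (2023). They prove that random-feature regression extrapolates by an interpolant of minimum degree. Theorem 1 gives the corresponding rule for classification with the stable process. Example (1) shows that this rule can reject a linear separator.

Bounding prior mass from below by embedding a small NN in a large one is a known technique. Buzaglo et al. (2024) use it for quantized NNs, with a bound that deteriorates with the width, and Castillo and Egels (2025) use it for finite heavy-tailed NNs. L1 is an infinite-width version. In the other direction, Lee et al. (2023) prove compressibility under priors with non-vanishing weights. L2 and L2.1 add the small failure probabilities needed after conditioning on data.

The form of our statements is modelled on the theory of random and/or trees (Lefmann and Savický, 1997; Chauvin et al., 2004). There, Kozik (2008) showed that formula size gives the exponent of a function's probability as the number of variables grows. Those trees have binary gates, whereas every gate here has infinitely many children, and the work lies in discarding them. For $\alpha<1$ the normalized weights of a gate have the Poisson–Dirichlet law of Pitman and Yor (1997), where the ratio structure in F2 can be found.

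## 6 Applications

### 6.1 Bayesian learning

Draw $k$ iid inputs from $\nu$ and label them by $h$. Form the posterior with likelihood proportional to $e^{-\#\text{errors}}$, which corresponds to a constant rate of label noise. Let $e_k$ be the expected $\nu$-error of a posterior draw, and let $N_\varepsilon(h)=\min\{k\ge0:e_k\le\varepsilon\}$.

**Corollary 1.** *Fix $\alpha\in(0,2)$ and $D\ge2$. For a sequence of targets $h_I$ and distributions $\nu_I$, the following are equivalent:*

*i) for every $c>0$, $N_{I^{-c}}(h_I)$ is bounded by a polynomial in $I$;*

*ii) for every $c>0$, $h_I$ is approximated under $\nu_I$ to error $I^{-c}$ by threshold circuits of depth $D$ and polynomial size.*

*Proof.* At fixed depth, circuit size and formula size are polynomially related. By Theorem 2 it suffices to show
$$
N_{4\varepsilon}\le K_\varepsilon/\varepsilon,\qquad K_{2\varepsilon}\le N_\varepsilon+1.
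$$
The first is the weighted-majority argument of Littlestone and Warmuth (1994). Let $Z_k$ be the normalizing constant, and let $p_k$ be the posterior probability of an error at the next input. Then $Z_{k+1}/Z_k=1-(1-e^{-1})p_k$. Restricting the prior to $\{\nu(F\ne h)\le\varepsilon\}$ and using Jensen's inequality,
$$
(1-e^{-1})\sum_{k<N}e_k\le\mathbb E[-\log Z_N]\le K_\varepsilon+\varepsilon N.
$$
With $N=\lfloor K_\varepsilon/\varepsilon\rfloor+1$, some $k<N$ has $e_k\le4\varepsilon$.

Conversely, if $e_k\le\varepsilon$, then for some training set the posterior gives mass at least $1/2$ to $\{\nu(F\ne h)\le2\varepsilon\}$. Its density with respect to the prior is at most $e^k$, so $K_{2\varepsilon}\le k+\log2$. ∎

In particular, one more layer enlarges the class learned by the stable process if and only if it enlarges the class approximable by polynomial-size threshold circuits.

### 6.2 The cost of Bayesian inference

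Favaro et al. (2020) sketch a Monte Carlo scheme for the prior and leave posterior prediction open. For classification with $\alpha=2$, the posterior is a Gaussian restricted to a convex cone, hence log-concave. For every $\alpha<2$ there is a computational obstruction, already with one hidden layer.

**Corollary 2.** *Fix $\alpha\in(0,2)$ and $D\ge2$, and let the activation be $\operatorname{sign}$ or $\tanh$. Suppose that a polynomial-time algorithm, given labelled inputs in $\mathbb B^I$ and a test input $x^*$, computes within $1/4$ the probability that $f^{(D)}(x^*)>0$ conditionally on $\operatorname{sign}f^{(D)}$ fitting the labels. Then polynomial-size threshold circuits of depth $D$ are PAC learnable in polynomial time.*

*Proof.* Inequality (6) also holds for $\tanh$ (SM A). Predict online with the label that the algorithm finds more probable, and store only the examples on which the prediction is wrong. At each mistake the true label had posterior probability at most $3/4$. So the marginal likelihood of the stored examples is multiplied by at most $3/4$, while it stays above $\Pr[F=h]$. By (6), the number of mistakes is polynomial. A polynomial-time learner with a polynomial mistake bound yields a PAC learner (Littlestone, 1989). ∎

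Klivans and Sherstov (2009) proved that, for any fixed $\gamma>0$, a polynomial-time PAC learner for intersections of $I^\gamma$ halfspaces would solve the $\tilde O(n^{1.5})$-unique shortest vector problem for $n$-dimensional lattices in polynomial time. These intersections are threshold circuits of depth $2$, so the algorithm of Corollary 2 would do the same.

## 7 Conclusions

For the sign activation and every $\alpha<2$, the stable process measures a Boolean function by the size of the smallest finite tree-shaped NN of the same depth that computes it. Infinite width neither removes this preference nor offers a cheaper way to fit the data.

Three problems remain open. First, for $\tanh$ we proved only the lower bound on prior mass. Second, the exponent in the second inequality of Theorem 2 is not optimized. It grows with $D$ and diverges as $\alpha\to2$, as does the logarithmic exponent in Theorem 1, so the results say little at moderate dimension when $\alpha$ is close to $2$. Third, Theorem 1 does not say how the posterior is divided among several smallest extensions. An answer would require removing its logarithmic factors.

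# Supplementary Material

## A Planting a formula

### A.1 Proof of L1)

Insert gates with one child and coefficient $1$ until all leaves of $g$ are at depth $D$. The resulting tree has at most $Ds$ edges, and its numbers of children $m$ satisfy $\sum_{\text{gates}}(m-1)=s-1$.

Consider a gate $g'=\operatorname{sign}\sum_{j\le m}a_jg_j$ of level $l$, with positive integer coefficients. Then $|\sum_ja_jg_j|\ge1$ everywhere, and $m\le A\le Q/2$. By F2 and the exchangeability of $H_1,\dots,H_m$, the sum at a random gate of level $l$, divided by $w_{m+1}$, is distributed as
$$
\sum_{j\le m}W_jH_j+\xi,\qquad\xi=\sum_{j>m}(w_j/w_{m+1})H_j.\tag{9}
$$
Here $W_1,\dots,W_m$ are iid Pareto, and $(W_j)$, $(H_j)_{j\le m}$ and $\xi$ are independent.

By F2, the expected sum of the squared coefficients of $\xi$ is $(2+m\alpha)/(2-\alpha)\le4m/(2-\alpha)$. F3 and Jensen's inequality give $\mathbb E\max_{\mathcal X}|\xi|\le\sqrt{2Q}\le Q$. So $\max_{\mathcal X}|\xi|\le2Q$ with probability at least $1/2$.

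Set $\lambda=W_1/a_1$ and $\lambda_0=8Q$, and consider the event
$$
\lambda>\lambda_0,\qquad\lambda a_j\le W_j\le\lambda a_je^{1/(4A)}\quad(2\le j\le m).
$$
Integrating over $\lambda$, its probability is
$$
\frac1m\big(1-e^{-\alpha/(4A)}\big)^{m-1}\prod_{j\le m}(\lambda_0a_j)^{-\alpha}\ \ge\ \frac1m\Big(\frac{\alpha}{8A}\Big)^{m-1}(\lambda_0A)^{-2m}.\tag{10}
$$

Suppose that both events occur and that $H_j=g_j$ on $\mathcal X$ for all $j\le m$. Then, on $\mathcal X$, the sum (9) differs from $\lambda\sum_ja_jg_j$ by at most
$$
\lambda A(e^{1/(4A)}-1)+2Q\le\lambda/3+\lambda/4<\lambda,
$$
so its sign is $g'$. Hence, for an absolute constant $C_1$,
$$
\Pr[F^{(l)}=g'\text{ on }\mathcal X]\ge\alpha^{m-1}Q^{-C_1m}\prod_{j\le m}\Pr[H_j=g_j\text{ on }\mathcal X].
$$
For $l\ge2$ the $j$-th factor is at least $\frac12\Pr[F^{(l-1)}=g_j\text{ on }\mathcal X]$. For $l=1$ it is at least $1/4$ for a constant and $1/(4I)$ for a literal. Multiplying over the tree and using $Q\ge2$ proves L1. ∎

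### A.2 The $\tanh$ activation

Now the gates output $\tanh f^{(l)}$, which is again symmetric and bounded by $1$, and $F=\operatorname{sign}f^{(D)}$. Repeat the induction with the requirement that each gate be within $1/(8A)$ of its target on $\mathcal X$.

The errors of the children add at most $\lambda e^{1/4}/8<\lambda/6$ to the discrepancy above. So (9) has the correct sign and modulus at least $\lambda/4$. The unnormalized $f^{(l)}$ is (9) multiplied by $T_{m+1}^{-1/\alpha}$ and by a constant depending on $\alpha$. By Markov's inequality, the events $T_{m+1}\le8m$ and $\max_{\mathcal X}|\xi|\le2Q$ hold together with probability at least $1/4$.

Taking $\lambda_0=Q^C$, with $C$ large in terms of $\alpha$, gives $|f^{(l)}|\ge8A$, and hence $|\tanh f^{(l)}-g'|\le1/(8A)$. By (10), L1 holds with $C_0$ replaced by a constant depending on $\alpha$. Inequality (6) follows. ∎

## B Pruning the tree

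### B.1 A bound on joint densities

Let $x^{(1)},\dots,x^{(q)}\in\mathbb B^I$ and $l\le D$. Assume one of the following:

- a) $l\ge2$, and any two of the points differ in at least $\delta I$ coordinates, where $0<\delta\le1$;
- b) $l\ge1$, and $|x^{(r)}\cdot x^{(r')}|\le I/(2q)$ for $r\ne r'$. In this case set $\delta=1/4$.

We show that, for every $\eta>0$,
$$
\Pr\big[|f^{(l)}(x^{(r)})|\le\eta\text{ for all }r\le q\big]\le\big(\eta\,(2q/\delta)^C\big)^q.\tag{11}
$$

It suffices to prove, for $j=l-1$ and all $t\in\mathbb R^q$, that
$$
\mathbb E\Big|\sum_rt_rF^{(j)}(x^{(r)})\Big|^\alpha\ge\rho\,\|t\|_\infty^\alpha,\qquad\rho=(2q/\delta)^{-C}.\tag{12}
$$
Indeed, by (2), the characteristic function of $(f^{(l)}(x^{(r)}))_r$ is then at most $\exp\{-(\rho/q)\sum_r|t_r|^\alpha\}$. Fourier inversion bounds its density by $(C(q/\rho)^{1/\alpha})^q$, which gives (11).

The case $j=0$ arises only under b). The second moment of the sum in (12) is then the quadratic form of the matrix $(x^{(r)}\cdot x^{(r')}/I)$, which is at least $\|t\|_\infty^2/2$ by diagonal dominance. The sum is bounded by $q\|t\|_\infty$, so its absolute moment of order $\alpha$ is at least $\|t\|_\infty^\alpha/(2q^2)$.

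For $j\ge1$ we use only the separation by $\delta I$ coordinates, which b) implies, and we argue by induction on $j$. By (2), we can write $f^{(j)}(x^{(r)})=b+v_r$, where $b\sim\mathrm{St}(\alpha,1)$ is independent of $(v_r)$ and each $v_r\sim\mathrm{St}(\alpha,1)$. The difference $v_r-v_{r'}$ is symmetric stable, and the $\alpha$-th power of its scale is
$$
\mathbb E\big|F^{(j-1)}(x^{(r)})-F^{(j-1)}(x^{(r')})\big|^\alpha.
$$
This is at least $\delta$ for $j=1$. For $j\ge2$ it is at least $(4/\delta)^{-C}$, by (12) for $j-1$ and two points.

Choose $r$ with $|t_r|=\|t\|_\infty$. Since stable densities are bounded, a union bound gives a number $\gamma=(2q/\delta)^{-C}\le1$ such that, with probability at least $1/2$,
$$
|v_r|\le C\qquad\text{and}\qquad|v_{r'}-v_r|>\gamma\quad\text{for all }r'\ne r.
$$
Condition on such a vector $v$. As $b$ moves through $(-v_r-\gamma,-v_r+\gamma)$, only the $r$-th sign changes. So the sum in (12) is constant on each half of this interval, and its two values differ by $2|t_r|$. One of them has modulus at least $|t_r|$. The density of $b$ is bounded below on compact sets, so $b$ falls in that half with probability at least $\gamma/C$. This proves (12). ∎

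### B.2 Pruning one gate

At a gate of level $l$, let $V=\sum_jw_jH_j$ and $V_m=\sum_{j\le m}w_jH_j$. Fix an integer $q\ge2$ and $0<\varepsilon\le1/2$, and consider two cases:

- a) $l\ge2$ and $\nu$ is arbitrary. Set $\delta=1/I$ and $\mathcal H=\{x:\nu(x)>\varepsilon/(4q)\}$.
- b) $l\ge1$, $\nu$ is uniform, and $2qe^{-I/(8q^2)}\le\varepsilon/4$. Set $\delta=1/4$ and $\mathcal H=\emptyset$.

We show that there is a deterministic $m\le(q/(\delta\varepsilon))^C$ such that
$$
\Pr\big[\nu\{x\notin\mathcal H:\operatorname{sign}V_m(x)\ne\operatorname{sign}V(x)\}>\varepsilon\big]\le e^{-q}.\tag{13}
$$

We first control the set of small margins, $B=\{x\notin\mathcal H:|V(x)|\le\eta\}$. Draw $q$ iid points from $\nu$, independently of the tree. Call two points compatible if they are distinct in case a), and if their inner product has modulus at most $I/(2q)$ in case b).

Given fewer than $q$ points outside $\mathcal H$, the points incompatible with one of them have $\nu$-mass at most $\varepsilon/4$. This follows from the definition of $\mathcal H$ in case a), and from F3 in case b). So, whenever $\nu(B)>\varepsilon/2$, the $q$ points all lie in $B$ and are pairwise compatible with probability at least $(\varepsilon/4)^q$.

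Conditioning on the points instead, and applying (11), we obtain
$$
\Pr[\nu(B)>\varepsilon/2]\,(\varepsilon/4)^q\le\big(\eta(2q/\delta)^C\big)^q.
$$
The choice $\eta=\varepsilon(2q/\delta)^{-C}/(4e^2)$ gives $\Pr[\nu(B)>\varepsilon/2]\le e^{-2q}\le e^{-q}/2$.

We next control the discarded terms. A Chernoff bound gives $\Pr[T_j<j/2]\le e^{-j/6}$. So, outside an event of probability $6e^{-m/6}$, we have $\sum_{j>m}w_j^2\le Cm^{1-2/\alpha}$. For each $x$ the $H_j(x)$ are iid symmetric signs. By F3 and Markov's inequality,
$$
\Pr\big[\nu(|V-V_m|>\eta)>\varepsilon/2\big]\le6e^{-m/6}+\frac4\varepsilon\exp\{-\eta^2m^{2/\alpha-1}/C\}.
$$
Because $\alpha<2$, this is at most $e^{-q}/2$ for some $m\le(q/(\delta\varepsilon))^C$. The signs of $V$ and $V_m$ agree wherever $|V|>\eta\ge|V-V_m|$, and (13) follows. ∎

### B.3 Proof of L2) and L2.1)

We approximate a node of level $l$ to error $\varepsilon$, with failure probability $e^{-q}$, by induction on $l$. Apply (13) with parameters $(q+1,\varepsilon/2)$ to obtain $m$. Then approximate each of the first $m$ children with parameters
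$$
\big(q+1+\lceil\log m\rceil,\ \varepsilon/(2m)\big),
$$
keeping constant children as they are. Call the approximations $G_1,\dots,G_m$.

Almost surely no signed sum of $w_1,\dots,w_m$ vanishes, so $\operatorname{sign}\sum_{j\le m}w_jG_j$ is a formula. Except with probability $2e^{-q-1}\le e^{-q}$, the points outside $\mathcal H$ where it differs from the node have mass at most $\varepsilon/2+m\cdot\varepsilon/(2m)=\varepsilon$.

For L2, use case b). Nodes of level $0$ need no approximation. Start at the root with $q=\lceil a\log I\rceil$ and $\varepsilon=1/\log I$. At each of the $D$ levels, $q$, $1/\varepsilon$ and $m$ remain bounded by powers of $\log I$. So the condition of case b) holds for $I$ large. The number $m$ depends only on the level, which proves L2.

For L2.1, use case a). A node of level $1$ is exactly a formula with $I+1$ leaves. At a level $l\ge2$ we must also correct the values on $\mathcal H$, which has at most $8(q+1)/\varepsilon$ points. For each $x^*\in\mathcal H$, add to the sum at the top gate the term
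$$
\Big(\sum_{j\le m}w_j\Big)\operatorname{sign}V(x^*)\,\big(1+\operatorname{sign}(x^*\cdot x-I+1)\big).
$$
This term vanishes for $x\ne x^*$ and imposes the correct sign at $x^*$. It uses $I+2$ leaves and keeps the depth at most $l$. At each level the parameters and the number of leaves increase polynomially. The final formula therefore has at most $(qI/\varepsilon)^C$ leaves. ∎

## C Small $\alpha$ asymptotics: proof of L3)

### C.1 One gate

Let $m\ge2$. Set $W_j=w_j/w_m$ and $\tau=\sum_{j\ge m}W_j\ge1$. By F2, $\tau$ is independent of $W=(W_1,\dots,W_{m-1})$, and $\mathbb E\tau=1+m\alpha/(1-\alpha)$. The law of $W$ is
$$
(m-1)!\,\alpha^{m-1}\prod_{j<m}W_j^{-\alpha}\,\Lambda(dW),
$$
where $\Lambda$ is the measure $\prod_{j<m}dW_j/W_j$ on $\{W_1>\dots>W_{m-1}>1\}$.

If $R\ge m$, then $W$ belongs to the set
$$
E_\tau=\Big\{W:\Big|\sum_{j<m}z_jW_j\Big|\le\tau\text{ for some }z\in\mathbb B^{m-1}\Big\}.
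$$
We may take $z_1=1$. Each of the remaining $2^{m-2}$ sign patterns confines $W_1$ to an interval of length $2\tau$. Since $W_1>W_2$, the integral of $dW_1/W_1$ over this interval is at most $2\tau/W_2$, where $W_2=1$ if $m=2$.

The other variables integrate successively by $\int_{W_{j+1}}^\infty W_j^{-2}dW_j=W_{j+1}^{-1}$, ending at $W_m=1$. Thus $\Lambda(E_\tau)\le2^{m-1}\tau$, and
$$
\Pr[R\ge m]\le(m-1)!\,(2\alpha)^{m-1}\Big(1+\frac{m\alpha}{1-\alpha}\Big).\tag{14}
$$

The event in the second part of L3 has the form $W\in E'_\tau$, where $E'_\tau\subseteq E_\tau$ is described by finitely many linear inequalities in $(W,\tau)$. Its probability equals $(m-1)!\,\alpha^{m-1}\mathbb EJ(\alpha,\tau)$, where
$$
J(\alpha,\tau)=\int_{E'_\tau}\prod_{j<m}W_j^{-\alpha}\,\Lambda(dW)\le2^{m-1}\tau.
$$
As $(\alpha,\tau)\to(0,1)$, the integrand converges outside finitely many hyperplanes, and it is dominated by the indicator of $E_2$. So $J(\alpha,\tau)\to J(0,1)<\infty$. Since $\tau\to1$ in $L^1$ as $\alpha\to0$, also $\mathbb EJ(\alpha,\tau)\to J(0,1)$.

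This proves the second part of L3 for $m\ge2$. For $m=1$ the gate computes $\psi(z)=z$, and $\Pr[R=1]\to1$ by (14).

### C.2 The whole tree

We may assume that $\zeta=1/(22Ds\alpha)>1$. Then (14) gives $\Pr[R\ge m]\le2(2s\alpha)^{m-1}$ for $2\le m\le s$. Replace every $R$ by $R'=\min(R,s)$. This does not change whether the reduced tree has at least $s$ leaves.

Let $S_l$ be the number of leaves below a node of level $l$ after this replacement, and let $\mu_l=\mathbb E\,\zeta^{S_l-1}$. Then $\mu_0=1$ and $\mu_l\ge1$. Given $R'$, the children are independent, and each is a leaf or a node of level $l-1$. Hence
$$
\mu_l\le\mathbb E\big[\zeta^{R'-1}\mu_{l-1}^{R'}\big]\le\mu_{l-1}\Big(1+2\sum_{i\ge1}(2s\alpha\zeta\mu_{l-1})^i\Big).
$$
If $\mu_{l-1}\le e$, then $2s\alpha\zeta\mu_{l-1}\le e/(11D)\le1/(4D)$, and the last bracket is at most $1+1/D$. By induction, $\mu_l\le(1+1/D)^l\le e$ for $l\le D$. Markov's inequality gives $\Pr[S^*\ge s]\le e\,\zeta^{1-s}$, which is the first part of L3. ∎
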